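# The Knuth–Yao Speed-up Using Heaviest Cuts

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** Binary search tree, cut, dynamic programming, Monge property, quadrangle inequality.

## ABSTRACT

Yao proved that the standard dynamic program over intervals can be evaluated in $O(n^2)$ time when its increment function is monotone and satisfies the quadrangle inequality. We give a short proof of this theorem by a change of variables. The optimal cost of an interval is written as the total weight of the edges inside it. The recurrence then says only that the increment of each interval is the weight of its heaviest cut. Moving one vertex from one cut to another shows that no edge weight is negative, and the speed-up can be read off from this fact.

## 1. INTRODUCTION.

Knuth [4] constructed optimal binary search trees in quadratic time by showing that the best root moves monotonically with the ends of the interval. Yao [10] traced this behavior to two conditions on the data, monotonicity and the quadrangle inequality. Her proof has two stages. An induction over quadruples of indices, in two cases with two subcases each, shows that the optimal cost inherits the quadrangle inequality. A second computation then orders the optimal division points.

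The simplest proofs of the general theorem known to us are versions of Yao's; see Mehlhorn [6], Thite [8], and the formalization by Nipkow and Somogyi [7]. Bein, Golin, Larmore and Zhang [1] explain the second stage by total monotonicity, but they rely on the first.

In this paper we remove the recursion before proving anything about it. After a change of variables, the cost function drops out of the recurrence, leaving a statement about cuts in a weighted graph (Equation (4) below). The first stage becomes the transfer of a single vertex. The second becomes the observation that a new vertex on the right adds most to the cuts nearest to it.

Several ingredients are borrowed. The change of variables is the classical representation of a Monge matrix by sums of its second differences (see [2]). Chen [3] uses the same correspondence with edges inside an interval, applied to the input costs of partition problems. Our transfer of a vertex descends from the exchange of division points in Case B of [10, Lemma 2.1]. The algorithm and its operation count are Knuth's. What we have not seen before is the cut form (4) of the recurrence and the proof based on it. No outside result is assumed.

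## 2. DYNAMIC PROGRAMMING AND HEAVIEST CUTS.

**Example 1.** A row of $n$ files, of sizes $s_1,\dots,s_n$, is to be combined by merging neighbors. Each merge costs the size of its result. With $w(i,j)=s_i+\cdots+s_j$, the least cost $c(i,j)$ of combining files $i$ through $j$ is given by

$$
c(i,i)=0,\qquad c(i,j)=w(i,j)+\min_{i<k\le j}\bigl(c(i,k-1)+c(k,j)\bigr)\quad\text{for } i<j. \tag{1}
$$

We study (1) for a general real *increment function* $w(i,j)$, $1\le i\le j\le n$. An addition, a comparison, or an access to $w$ counts as one step.

**Theorem 1 (Yao).** *Suppose that $w$ is monotone, meaning that $w(i,j)\le w(i',j')$ whenever $[i,j]\subseteq[i',j']$, and that it satisfies the quadrangle inequality*

$$
w(i,j)+w(i',j')\le w(i',j)+w(i,j')\qquad\text{for } i\le i'\le j\le j'. \tag{2}
$$

*Then all the values $c(i,j)$ in (1), together with optimal division points $k$, can be computed in $O(n^2)$ steps.*

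We may assume $w>0$. Indeed, adding a constant $M$ to $w$ preserves both hypotheses, adds $M(j-i)$ to $c(i,j)$, and leaves the optimal division points unchanged.

Give the edges of the complete graph on $1,\dots,n$ real weights $x(a,b)$, $a<b$, such that $c(i,j)$ is the total weight inside $[i,j]$:

$$
c(i,j)=\sum_{i\le a<b\le j}x(a,b). \tag{3}
$$

This is always possible, since (3) defines $x(i,j)$ once the shorter edges have their weights. *Cut $k$* of $[i,j]$ consists of the edges $(a,b)$ with $i\le a<k\le b\le j$. Let $S_k(i,j)$ be its weight. The cut is empty, and has weight zero, unless $i<k\le j$.

For $i<k\le j$, every edge inside $[i,j]$ lies to the left of cut $k$, to its right, or in it. Thus $c(i,k-1)+c(k,j)=c(i,j)-S_k(i,j)$. When we substitute this into (1), the term $c(i,j)$ cancels and we are left with

$$
w(i,j)=\max_k S_k(i,j)\qquad\text{for } i<j. \tag{4}
$$

So *the increment is the weight of the heaviest cut, and the optimal division points are exactly the heaviest cuts.* Since $w>0$, it makes no difference whether empty cuts are included in the maximum.

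**Lemma 2.1.** *Under these assumptions on $w$, every edge weight $x(i,j)$ is nonnegative.*

**Proof.** We use induction on $j-i$. By (4) and monotonicity,

$$
x(i,i+1)=w(i,i+1)>0,\qquad x(i,i+2)=w(i,i+2)-\max\bigl(w(i,i+1),\,w(i+1,i+2)\bigr)\ge0 .
$$

For $j-i\ge3$, take a heaviest cut $z$ of the outer interval $[i,j]$ and a heaviest cut $y$ of the inner interval $[i+1,j-1]$. Reversing the order of the vertices preserves (2), (4) and the induction hypothesis, so we may suppose $z\le y$.

Now move vertex $j$ from the outer interval to the inner one. The outer cut loses the edges $(a,j)$ with $i\le a<z$. The inner cut gains the edges $(a,j)$ with $i<a<y$. Every lost edge except $(i,j)$ is therefore regained, and any further edges gained are nonnegative by induction. The two cuts now belong to $[i,j-1]$ and $[i+1,j]$, so (4) gives

$$
w(i,j-1)+w(i+1,j)\;\ge\;S_z(i,j-1)+S_y(i+1,j)\;\ge\;w(i,j)+w(i+1,j-1)-x(i,j).
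$$

By (2), the left side is at most $w(i,j)+w(i+1,j-1)$. Hence $x(i,j)\ge0$. ∎

**Proof of Theorem 1.** Let $K(i,j)$ be the rightmost heaviest cut of $[i,j]$, so that $K(i,i+1)=i+1$. For $j-i\ge2$, pass from $[i,j-1]$ to $[i,j]$ and then to $[i+1,j]$. The heaviest cuts of all three intervals lie in the range $i<k\le j$. In this range, inserting vertex $j$ and then deleting vertex $i$ change the weight of cut $k$ by

$$
+\sum_{i\le a<k}x(a,j)\qquad\text{and}\qquad-\sum_{k\le b\le j}x(i,b),
$$

respectively. Both changes are nondecreasing in $k$, by Lemma 2.1. Thus no cut overtakes a cut to its right, and

$$
K(i,j-1)\le K(i,j)\le K(i+1,j). \tag{5}
$$

Evaluate (1) in order of increasing $\delta=j-i$. For $\delta\ge2$, try only the values of $k$ allowed by (5), and record the rightmost minimizer, which is $K(i,j)$. The number of trials for each $\delta\ge2$ telescopes:

$$
\sum_{i=1}^{n-\delta}\bigl(K(i+1,i+\delta)-K(i,i+\delta-1)+1\bigr)=K(n-\delta+1,n)-K(1,\delta)+n-\delta\le2n .
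$$

The total is $O(n^2)$. ∎

The graph and the constant $M$ serve only in the analysis. The algorithm works directly with the given $w$.

## 3. OPTIMAL BINARY SEARCH TREES.

**Example 2.** Let $p_1,\dots,p_n$ be the probabilities of searching for each of $n$ ordered keys, and let $q_0,\dots,q_n$ be the probabilities of the gaps around them. The least cost of a search tree on keys $i+1,\dots,j$ obeys (1), with indices starting from $0$, with $k$ as the root, and with

$$
w(i,j)=q_i+\sum_{t=i+1}^{j}(p_t+q_t).
$$

Enlarging the interval only adds nonnegative terms, and the two sides of (2) contain the same terms. Theorem 1 therefore applies, and (5) is Knuth's monotonicity of the roots [4].

Knuth also asked whether $c$ satisfies the quadrangle inequality for adjacent indices [5, Section 6.2.2, ex. 30]. Yao answered this by proving it for all indices, under the hypotheses of Theorem 1. Her result is a by-product of the edge weights. For $i\le i'\le j\le j'$, counting edges in (3) gives

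$$
c(i',j)+c(i,j')-c(i,j)-c(i',j')=\sum_{i\le a<i'}\ \sum_{j<b\le j'}x(a,b)\;\ge\;0, \tag{6}
$$

and the left side does not depend on $M$. The slack in the quadrangle inequality is thus the weight of the edges joining the two overhanging ends.

## 4. CONCLUDING REMARKS.

We close by recording what has become of each part of the argument in [10].

1. Case A of [10, Lemma 2.1] is a separate inductive proof that $c(i,j)+c(j,j')\le c(i,j')$ for intervals of every length. Only the formula for $x(i,i+2)$ remains of it. That formula is our only use of the monotonicity of $w$.

2. Case B expands four values of $c$ by the recurrence and regroups their subproblems. It has become the transfer of one vertex, and the regrouping is replaced by noting that one set of edges contains another. Yao observed that the adjacent quadrangle inequalities imply the general ones. Here that passage is not needed, since the proof of Theorem 1 never uses (6).

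3. The monotonicity of division points, [10, Lemma 2.2], is now visible in the way the cut weights change. The principle that adding a nondecreasing function moves a maximizer to the right is standard; see Topkis [9] for its general form.

We have treated only the binary recurrence (1). The results on polygons and multiway trees in Sections 4 and 5 of [10] are not reproved here.
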